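\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sign}{\operatorname{sign}}

\title{From Segment Classification to the Complete Generative Model:\\
Recovering the Signs in Nonlinear ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For sources with nonstationary variances, time-contrastive learning (TCL) estimates only the absolute values of the sources, so every feature vector stands for $2^n$ different observations. The missing signs are known to be identifiable, but the proof is topological and needs exact features on the whole space. Here, we determine the computational cost of recovering the complete model from features which are accurate only on typical data. First, the features and a single observation yield the mixing function in polynomial time, for every smooth invertible mixing with polynomial derivative bounds. Second, they yield the signed sources with an additional factor $n^{O(K)}$, where $K$ measures the interaction between sources. The number $K$ is bounded independently of the dimension for mixings of bounded distortion and for random networks of fixed depth. For these, nonlinear ICA with overlapping segments reduces in polynomial time to the classification of time segments. Third, the exponent is optimal up to logarithmic factors: every classical black-box method needs $2^{\Omega(K/\log K)}$ queries in the worst case, whereas a quantum computer needs only polynomial time for every $K$.
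\end{abstract}

\section{Introduction}

A central hope in unsupervised learning is that a generative model can be obtained by solving a classification problem whose labels cost nothing. Nonlinear independent component analysis (ICA) is a setting in which this hope can be made precise. The data are $x=f(s)$, where $s$ has $n$ independent components, and we want both the mixing function $f$ and its inverse $g$. For i.i.d.\ data the problem has no unique solution \cite{HP99}. Hyv\"arinen and Morioka \cite{HM16} showed that nonstationarity changes this. Their method, time-contrastive learning (TCL), trains a classifier to recognize the time segment of an observation. Its features, after a linear ICA step, are fixed functions $q(s_i)$ of the sources.

In the motivating case of changing variances, $q$ is a square or an absolute value, up to a factor. The features then fold the data space $2^n$ times onto one orthant. They give neither $f$ nor $g$, and the signs of the sources are independent of the segment label. Corollary~2 of \cite{HM16} shows that the signs are nevertheless identifiable, since the surface $s_i=0$ cuts the data space in two. Its authors point out that this argument may be very hard to turn into a method.

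Later work has mostly gone around the difficulty. The general theorem of \cite{HST19} gives invertible functions of the sources, but its assumptions exclude a single modulated statistic per source. Likelihood-based methods \cite{KKMH20,HH20,SRK20} fit a generative network directly, by a non-convex optimization without a bound on the running time. Restrictions on $f$ give strong identifiability theorems \cite{KRRA22,MH26}, and finite-sample questions are studied in \cite{J26}. The recovery of a function from its modulus is also the subject of infinite-dimensional phase retrieval \cite{ADGY19,GR19}, which concerns stability, mainly on domains of low dimension. To our knowledge, no earlier result recovers the signs from learned features at a cost polynomial in $n$, or shows that this can be impossible.

The obstacle is that a trained classifier is reliable only where there are data. With exact features, we could join two observations by a line and count zero crossings. In high dimension, that line leaves the data: the midpoint of two standard Gaussian vectors has norm about $\sqrt{n/2}$ instead of $\sqrt n$. The features may be arbitrary there.

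Here, we solve the problem assuming only that the features are accurate with high probability. They may be computed by any black box, and $f$ need not belong to a parametric class.

First, we show how to move an observation along a path on which it remains typical, and how to keep track of the folds that it crosses. This evaluates the mixing function in polynomial time. Thus the TCL features, although trained only to discriminate, contain a generator of the data.

Second, we observe that two starting points give two generators which differ by an unknown sign change of their arguments. Finding it is a hidden shift problem of the kind introduced by Simon \cite{S97}. We solve it in time $n^{O(K)}$, up to polynomial factors, where $K$ compares the effect of flipping several sources with the sum of their separate effects.

Finally, we construct smooth mixings for which the exponential dependence on $K$ is unavoidable classically, while Simon's quantum algorithm removes it. So TCL always gives efficient access to the \emph{mixing} function, and it is the \emph{unmixing} function that can be out of reach.

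Several of our tools are classical: numerical continuation \cite{AG90}, the correction of a faulty program by randomized queries \cite{BLR93}, low-degree Fourier estimation \cite{LMN93}, and the averaging argument behind Plotkin's bound for codes. The lower bound uses coupling layers \cite{DKB15}, Clifford matrices, and the technique of random names from \cite{Sh97,CCDFGS03}.

\section{The model and the output of TCL}

In the model of \cite{HM16}, the time series is divided into segments $\tau=1,\dots,T$. Within segment $\tau$, the sources are independent, with densities proportional to $\exp(\lambda_i(\tau)q(s_i))$, and $x=f(s)$. If $p_\tau$ denotes the density of $x$ in that segment, then
\begin{equation}\label{eq:ratio}
\log p_\tau(x)-\log p_1(x)=\sum_{i=1}^n\big(\lambda_i(\tau)-\lambda_i(1)\big)\,q(g_i(x))+\text{const}_\tau .
\end{equation}
An optimal classifier computes the left-hand side. When $q$ is a strictly decreasing function of $|s_i|$, linear unmixing and inversion of this function give $|g_i(x)|$. We begin with an approximation of these absolute values, and return to the classifier in Corollary~\ref{cor:end}.

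We write $\|\cdot\|$ for the Euclidean or operator norm, $|s|$ for the vector of absolute values, and $\circ$ for the entrywise product. Let $\mu$ and $P$ be the laws of $s$ and $x$ in the first segment. One number $M\ge\max(n,2)$, known to the algorithms, bounds all the regularity constants:
\begin{enumerate}
\item[A1.] Under $\mu$, the sources are independent. Their densities $\mu_i$ are even, nonincreasing on $[0,\infty)$ and at most $M$, and $\E s_i^4\le M$. We can draw random vectors from $\mu$.
\item[A2.] The map $f:\R^n\to\R^n$ is a $C^2$ diffeomorphism. The first and second derivatives of $f$ and of $g=f^{-1}$ have operator norm at most $M$.
\item[A3.] We can evaluate a measurable map $h:\R^n\to\R^n$ such that
\[
P\big\{x:\ \big\|h(x)-|g(x)|\big\|>\varepsilon\big\}\le\varepsilon .
\]
\end{enumerate}
Assumption A1 covers Gaussian and Laplacian sources, whose unknown scales can be absorbed into $f$. In A3, nothing is required of the derivatives of $h$, or of its values on the exceptional set. Running times count real arithmetic operations, random draws and evaluations of $h$. Throughout, $0<\delta\le1/2$, and $C$ denotes sufficiently large absolute constants.

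\section{Recovering the mixing function}
\label{sec:decoder}

Take one observation $x=f(s)$ and let $\sigma=\sign(s)$. The orientation of each source is a convention, so we may declare that all sources are positive at $x$. The mixing function then becomes $t\mapsto f(\sigma\circ t)$. To evaluate it at $t$, we choose a small step $\Delta$, put $r=\Delta^{7/4}$, and use the following procedure, which we call \emph{unfolding}:
\begin{enumerate}
\item Let $\hat\gamma_0,\dots,\hat\gamma_N$, with $N=n/\Delta$, be the path from $h(x)$ to $t$ which changes the coordinates one after another, each in $1/\Delta$ equal steps. Set $x_0=x$.
\item Given $x_j$, take independent uniform vectors $u_0,\dots,u_n$ in $[-r,r]^n$. Form the probes $y_0=x_j+u_0$ and $y_i=x_j+4nr\,e_i+u_i$, where $e_i$ is the $i$th unit vector.
\item Find the affine map $\ell$ with $\ell(y_i)=\sign(\hat\gamma_j)\circ h(y_i)$ for $i=0,\dots,n$. Set $x_{j+1}=\ell^{-1}(\hat\gamma_{j+1})$.
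\item After repeating steps 2 and 3 for $j=0,\dots,N-1$, return $x_N$. If some $\ell$ is singular, return $x$.
\end{enumerate}
The random offsets for all $N$ steps are drawn once and reused for every $t$. We define $F_x(t)$ as the projection of the output onto the ball with centre $x$ and radius $M(\|t\|+\|h(x)\|+1)$.

\begin{Theorem}\label{thm:dec}
Assume A1--A3 with $\varepsilon\le(\delta/M)^C$. For a suitable $\Delta$, each evaluation of $F_x$ takes time $(M/\delta)^{O(1)}$, and with probability at least $1-\delta$ over $x\sim P$ and the offsets,
\[
\E_{t\sim\mu}\|F_x(t)-f(\sigma\circ t)\|^2\le\delta^2 .
\]
\end{Theorem}
\noindent\textit{Sketch of proof} (complete proofs are in the Supplementary Material). Only one coordinate moves at a time, so on an event of high probability, the law of each point of the path is at most a polynomial multiple of $\mu$. The offsets prevent the numerical errors from steering the probes into the set where $h$ is wrong. The discrete path stays at distance $\Delta^{3/2}$ from the folds, while each step has an error of order $\Delta^2$. Hence the procedure jumps over the folds and always knows on which side it has landed. \qed

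\medskip
In particular, for $t\sim\mu$, the law of $F_x(t)$ is within quadratic Wasserstein distance $\delta$ of $P$. No decoder has been trained, and the sources of the generated points are known, including their signs.

\section{Recovering the sources}
\label{sec:encoder}

We now fix a reference observation $x^0$, with signs $\sigma^0$, and want the signs $\sigma$ of a new observation $x$ relative to it. Put $\xi=\sigma^0\circ\sigma$. Theorem~\ref{thm:dec} gives two functions with
\begin{equation}\label{eq:shift}
F_x(t)\approx F_{x^0}(\xi\circ t).
\end{equation}
Trying all $2^n$ values of $\xi$ would solve the problem. To do better, we measure how the sources interact. For $S\subseteq\{1,\dots,n\}$, let $s^S$ be $s$ with the signs in $S$ flipped.
\begin{enumerate}
\item[A4.] We know a number $K\ge1$ with the following property. For some matrix $A$, possibly unknown, with $\|A\|,\|A^{-1}\|\le M$, the quantities $D(S)=\E_\mu\|A(f(s)-f(s^S))\|^2$ satisfy
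\[
\sum_{i\in S}D(\{i\})\le K\,D(S)\qquad\text{for all }S.
\]
\end{enumerate}
Under A1 and A2, this always holds with $K=M^4$, by part (a) below. Usually $K$ can be taken much smaller, because it involves only averages and is insensitive to ill-conditioned linear layers at the input and output.

\begin{Proposition}\label{prop}
Assume A1.
\begin{enumerate}
\item[(a)] Let $f(s)=A^{-1}\phi(Bs)$, where $A$ is as in A4, $B$ is any invertible matrix, and $\|u-v\|\le\|\phi(u)-\phi(v)\|\le\kappa\|u-v\|$ for all $u,v$. Then A4 holds with $K=\kappa^2$.
\item[(b)] Let $f$ be a multilayer perceptron with $L$ square layers, independent $N(0,1/n)$ weights, fixed biases, and an activation with slope in $[1/\kappa,1]$. With probability at least $1-3Le^{-n/2}$, A4 holds with $K=2(30\kappa)^{2L}$.
\end{enumerate}
\end{Proposition}
In case (b), if the activation is $C^2$ with bounded second derivative, A2 holds with $M=n^{O(L)}$ with probability $1-O(L/n)$. Indeed, the inverse of each weight matrix has norm at most $n^2$ with probability $1-O(1/n)$ \cite{SST06}.

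The algorithm maintains the set $U$ of indices whose signs are unresolved, initially all of them. Let $k=\lceil2K\rceil$ and $\xi^\alpha=\prod_{i\in\alpha}\xi_i$. One round proceeds as follows:
\begin{enumerate}
\item Put $G_0(t)=F_{x^0}(t)-x^0$ and $G(t)=F_x(\bar\xi\circ t)-x^0$, where $\bar\xi$ contains the signs found so far and equals $1$ on $U$.
\item For all $\alpha\subseteq U$ with $1\le|\alpha|\le k$, compute a Monte Carlo estimate $\hat c_\alpha$ of
\[
c_\alpha=\E\big[\zeta^\alpha\,G_0(t)^{\top}G(\zeta\circ t)\big].
\]
Here $t\sim\mu$, and $\zeta$ has independent uniform signs on $U$ and ones elsewhere.
\item Select each $\alpha$ independently with probability $\min(1,H|\hat c_\alpha|)$, where $H$ is a polynomially large parameter.
\item Solve the selected equations $\xi^\alpha=\sign(\hat c_\alpha)$ by elimination modulo 2. Remove from $U$ every index whose sign they determine.
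\end{enumerate}
When $U$ is empty, we return $\hat g(x)=\xi\circ h(x)$. We give up after $n$ rounds, or if a system is inconsistent.

\begin{Theorem}\label{thm:enc}
Assume A1--A4 with $\varepsilon\le(\delta/M)^C$, and let $x^0,x$ be independent with law $P$. The algorithm takes time $n^{6K}(M/\delta)^{O(1)}$. With probability at least $1-\delta$, it finds all $n$ entries of $\xi$ correctly, and
\[
\|\hat g(x)-\sigma^0\circ g(x)\|\le\varepsilon .
\]
\end{Theorem}
\noindent\textit{Sketch of proof.} By \eqref{eq:shift}, $c_\alpha$ is close to $\xi^\alpha$ times a nonnegative Fourier weight of $f$. The errors are small in sum, so the random selection avoids all false equations. The sign changes compatible with the selected equations form a linear code. If no sign were determined, some codeword $S$ would carry half of $\sum_{i\in U}D(\{i\})$. By A4, $D(S)$ would then be too large to come from degrees above $k$, and one of the selected equations would have excluded $S$. \qed

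\medskip
The vector $\sigma^0$ is the same for all $x$, so it is just the sign indeterminacy of linear ICA. Note also that the accuracy required of the features does not depend on $K$.

We can now state the reduction in terms of the loss that TCL minimizes. The linear ICA step is done within one segment, since the $q(s_i)$ need not be independent in the pooled data \cite{MZH19}.

\begin{Corollary}\label{cor:end}
Let $q(s)=-|s|^\beta$ with known $\beta\in\{1,2\}$. Let there be $T$ equally likely segments, $n+1\le T\le M$, with unknown $\lambda_i(\tau)>0$, normalized by $\lambda_i(1)=1$. Assume A1, A2, A4 and the following:
\begin{enumerate}
\item[B1.] The matrix $\mathbf L$ with entries $\lambda_i(\tau)-1$, for $\tau=2,\dots,n+1$, has $\|\mathbf L\|,\|\mathbf L^{-1}\|\le M$.
\item[B2.] These segments overlap with the first: $\E_P[p_1/p_\tau]\le M$ for $\tau=2,\dots,n+1$.
\item[B3.] We can evaluate a probabilistic classifier of the segments whose expected cross-entropy exceeds the optimum by at most $(\delta/M)^C$.
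\end{enumerate}
Then, using $(M/\delta)^{O(1)}$ independent observations from the first segment, we obtain the conclusions of Theorems~\ref{thm:dec} and~\ref{thm:enc}, up to a permutation of the sources, each with error at most $\delta$ and probability at least $1-2\delta$.
\end{Corollary}
Conversely, $g$ and the modulations give the optimal classifier through \eqref{eq:ratio}. Some condition like B2 is to be expected, since nearly disjoint segments can be classified without learning their density ratios.

\section{The cost of strong interactions}
\label{sec:lower}

We next show that no other classical use of the features avoids the exponential dependence on $K$. This remains so even if the learner is given supervision. By a \emph{labelled example} we mean a pair $(s',f(s'))$, where $s'$ is drawn from any distribution, independently of $f$ and of the test point. This includes observations from any segment together with their true sources.

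\begin{Theorem}\label{thm:low}
For arbitrarily large $K$, there are $n\le M\le K^{O(1)}$ and a finite family of pairs $(f,h)$ which satisfy A1--A4 with standard Gaussian sources and $\varepsilon\le M^{-\Omega(\log M)}$, such that the following holds. Draw $(f,h)$ uniformly from the family, and $s\sim\mu$. Any classical randomized algorithm which receives $x=f(s)$, and uses at most
\[
2^{K/(30\log_2K)}
\]
labelled examples and evaluations of $h$, guesses $\sign(s_1)$ with probability at most $1/2+o(1)$.
\end{Theorem}
\noindent\textit{Sketch of proof.} One coupling layer writes into the data a random name for the approximate position of some of the sources. A second layer reads the name and rotates blocks of sources by a matrix which is an odd function of that position. The signs of the blocks cancel in the product, and survive only in the names. To learn them, an algorithm must reach the same place from the test point and from a labelled point, and a birthday bound applies. \qed

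\medskip
These features are more accurate than any inverse polynomial, so Theorems~\ref{thm:dec} and~\ref{thm:enc} apply to them. For fixed $\delta$, the mixing function of this family is evaluated in time $K^{O(1)}$, while the cost of the signs lies between $2^{\Omega(K/\log K)}$ and $2^{O(K\log K)}$.

On the other hand, \eqref{eq:shift} is precisely the structure that Simon's algorithm uses.

\begin{Corollary}\label{cor:q}
Assume A1--A3 with $\varepsilon\le(\delta/M)^C$. Suppose that $h$ is a Boolean circuit acting on fixed-point truncations of its argument, which can be queried in superposition. For independent $x^0,x\sim P$, a quantum algorithm finds $\xi$ with probability at least $1-\delta$. It uses $(M/\delta)^{O(1)}$ queries, and time polynomial in $M/\delta$ and the word length, whatever the value of $K$.
\end{Corollary}

\paragraph{Summary of theory}
Features with inverse-polynomial error always give the mixing function in polynomial time. They give the signed sources in polynomial time if $K$ is bounded, or if quantum queries are allowed. For classical black-box methods, the worst-case exponent is linear in $K$ up to logarithmic factors.

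\paragraph{Extension: other segments}
If $\E_P[(p_\tau/p_1)^2]\le M$, an event of probability $\delta$ under $P$ has probability at most $\sqrt{M\delta}$ in segment $\tau$, by the Cauchy--Schwarz inequality. So Theorem~\ref{thm:enc} also applies to test points from such segments, with the same reference observation.

\section{Conclusion}

We have turned the topological identifiability argument for variance-modulated nonlinear ICA into an algorithm, and determined its complexity. For mixings with bounded interactions and overlapping segments, any method which classifies the segments almost optimally also solves the whole unsupervised problem, at polynomial extra cost.

The results are reductions. They do not show that the classifier can be trained efficiently, and learning generative networks can be hard in general \cite{CLL22}. The lower bound concerns black-box access to the features. We have not optimized the polynomial factors or tested the algorithms on data. It remains open whether unfolding extends to piecewise linear mixings, and whether $n^{O(K)}$ can be replaced by $2^{O(K)}n^{O(1)}$.

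\small
\normalsize

\newpage
\appendix
\section*{Supplementary Material}

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le(M/\delta)^{c}\,b$ for an absolute constant $c$. These constants never depend on the small parameters $\Delta$ and $\gamma$, which are chosen last. We call $h$ \emph{accurate} at $y$ if $\|h(y)-|g(y)|\|\le\varepsilon$. Auxiliary notation is local to each proof.

\subsection*{Proof of Theorem~\ref{thm:dec}}

\begin{Lemma}\label{lem:shift}
Under A1 and A2, $P(B-v)\le P(B)+3nM^2\|v\|$ for every measurable set $B$ and every vector $v$.
\end{Lemma}
\begin{proof}
The density of $P$ is $p_1(x)=|\det Jg(x)|\prod_i\mu_i(g_i(x))$. Each $\mu_i$ has total variation at most $2M$. For a unit vector $u$,
\[
\big|\partial_u\log|\det Jg|\big|=\big|\operatorname{tr}\big((Jg)^{-1}\partial_uJg\big)\big|\le nM^2 .
\]
If the $\mu_i$ are smooth, the chain rule and a change of variables give $\int\|\nabla p_1\|\le M\cdot2nM+nM^2$, which proves the claim. In general, we mollify the $\mu_i$, which does not increase their total variation, and pass to the limit in $L^1$.
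\end{proof}

\begin{Lemma}\label{lem:path}
Assume A1--A3. Let $1/\Delta$ be the least power of $16$ above $(M/\delta)^{C}$, and let $\varepsilon\le\Delta^4$. If $s,t$ are independent with law $\mu$, then with probability at least $1-\delta$, unfolding from $x=f(s)$ to $t$ returns a point within distance $\delta$ of $f(\sigma\circ t)$.
\end{Lemma}
\begin{proof}
Write $f_\sigma(v)=f(\sigma\circ v)$ and $g_\sigma=\sigma\circ g$. These maps are inverse to each other, $|g_\sigma|=|g|$, and $g_\sigma(x)=|s|$. Let $\gamma_j$ be the path of step 1 with $|s|$ in place of $h(x)$, and put $x_j^*=f_\sigma(\gamma_j)$.

\emph{The exact path is typical.} We have $\Pr(\|s\|>R)\le n^2M/R^4$ and $\Pr(|s_i|\le R,\ \mu_i(s_i)<p_*)\le2Rp_*$. Hence there are $R\lesssim1$ and $p_*\gtrsim1$ such that the following event $E_0$ has probability at least $1-\delta/2$: $h$ is accurate at $x$, $\|s\|,\|t\|\le R$, and $\mu_i(s_i),\mu_i(t_i)\ge p_*$ for all $i$. On $E_0$,
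\[
\|\hat\gamma_j-\gamma_j\|\le\Delta^4,\qquad \|\gamma_{j+1}-\gamma_j\|\lesssim\Delta .
\]
For fixed $j$, the coordinates of $\sigma\circ\gamma_j$ are independent. All have their original densities, except the moving coordinate, which is $(1-\theta)s_i+\theta\sigma_it_i$ for a fixed $\theta\in[0,1]$. By symmetry, $\sigma_it_i$ has density $\mu_i$ and is independent of $s_i$. So the moving coordinate has density at most $2M$. On $E_0$ it lies in $\{\mu_i\ge p_*\}$, because this set is a symmetric interval. Therefore, for all measurable $B$,
\begin{equation}\label{eq:dom}
\Pr(E_0,\ x_j^*\in B)\le(2M/p_*)\,P(B).
\end{equation}
Let $E_1$ be the event that every coordinate of every $\gamma_j$ has absolute value at least $\Delta^{3/2}$. The same density bound gives $\Pr(E_1^c)\le4Mn(N+1)\Delta^{3/2}\lesssim\Delta^{1/2}$.

\emph{One step.} Let $\mathcal I_j$ be the event that $x_j$ is defined and $\|x_j-x_j^*\|\le r/n$. It holds for $j=0$. Suppose that $E_0$, $E_1$ and $\mathcal I_j$ hold, and that $h$ is accurate at the probes of step $j$. Then $\|y_i-x_j^*\|\lesssim r$, and so $\|g_\sigma(y_i)-\gamma_j\|\lesssim\Delta^{7/4}$. For large $C$ this distance is below $\Delta^{3/2}$. Thus $g_\sigma(y_i)$, $\gamma_j$ and $\hat\gamma_j$ have the same signs, and
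\[
\|\ell(y_i)-g_\sigma(y_i)\|\le\varepsilon\le r^2 .
\]
Let $\ell_*$ be the first-order Taylor polynomial of $g_\sigma$ at $x_j^*$. By A2, $\|\ell(y_i)-\ell_*(y_i)\|\lesssim r^2$. The matrix with columns $y_i-y_0$ differs from $4nrI$ by a matrix of norm at most $2nr$, so its inverse has norm at most $1/(2nr)$. Hence the linear parts of $\ell$ and $\ell_*$ differ by $\lesssim r$. In particular, $\ell$ is invertible and $\ell^{-1}$ is $2M$-Lipschitz.

The point $x_{j+1}^*$ is at distance $\lesssim\Delta$ from $y_0$ and $x_j^*$, and $g_\sigma(x_{j+1}^*)=\gamma_{j+1}$. Consequently,
\[
\|x_{j+1}-x_{j+1}^*\|\le2M\,\|\hat\gamma_{j+1}-\ell(x_{j+1}^*)\|\lesssim\Delta^4+\Delta^2+r^2+r\Delta\lesssim\Delta^2 .
\]
For large $C$ this is at most $r/(2n)$, so $\mathcal I_{j+1}$ holds.

\emph{The probes are accurate.} Let $B$ be the set where $h$ is not accurate. Condition on $s$, $t$ and the offsets before step $j$, and suppose that $\mathcal I_j$ holds. Then $y_i$ is uniform on a cube of half-width $r$. This cube is contained in the cube of half-width $r(1+1/n)$ centred at $x_j^*+4nr\,e_i$, where $e_0=0$. The ratio of their volumes is less than $3$. Thus, for an independent random vector $v$ with $\|v\|\lesssim r$,
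\[
\Pr(E_0,\ \mathcal I_j,\ y_i\in B)\le3\Pr(E_0,\ x_j^*+v\in B)\lesssim\varepsilon+r,
\]
by \eqref{eq:dom} and Lemma~\ref{lem:shift}. The sum over all $(n+1)N$ probes is $\lesssim\Delta^{3/4}$. For large $C$, this sum and $\Pr(E_1^c)$ add up to at most $\delta/2$. So $\mathcal I_N$ has probability at least $1-\delta$, and $x_N^*=f(\sigma\circ t)$.
\end{proof}

To prove the theorem, apply Lemma~\ref{lem:path} with a smaller number $\gamma$ in place of $\delta$. By Markov's inequality, with probability at least $1-\sqrt\gamma$ over $x$ and the offsets, the set of $t$ for which the error exceeds $\gamma$ has $\mu$-measure at most $\sqrt\gamma$. With probability at least $1-\delta/2$, we also have $\|s\|\lesssim1$, and $h$ is accurate at $x$.

In that case, the ball in the definition of $F_x(t)$ contains $f(\sigma\circ t)$. The projection therefore does not increase the error, and it bounds the error by $2M(\|t\|+\|s\|+2)$ for all $t$. By the Cauchy--Schwarz inequality and A1, the mean squared error is $\lesssim\gamma^2+\gamma^{1/4}$. Taking $\gamma$ to be a sufficiently high fixed power of $\delta/M$ completes the proof. \qed

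\subsection*{Proof of Proposition~\ref{prop}}

The sources are independent and centred, so for any matrix $B$,
\[
d_B(S):=\E\|B(s-s^S)\|^2=4\sum_{i\in S}\|Be_i\|^2\,\E s_i^2
\]
is additive in $S$. In case (a), $d_B(S)\le D(S)\le\kappa^2d_B(S)$, and the claim follows.

In case (b), take $A=I$. We use two standard bounds for a matrix $W$ with independent $N(0,1/n)$ entries. First, $\Pr(\|W\|>3)\le e^{-n/2}$. Second, for fixed $v\ne0$, the Chernoff bound for a chi-squared variable gives $\Pr(\|Wv\|\le\|v\|/10)\le(e/100)^{n/2}\le6^{-n}$.

By the first bound, $D(\{i\})\le3^{2L}d_I(\{i\})$ for all $i$, except with probability $Le^{-n/2}$. By the second, applied layer by layer, each fixed pair $s,s^S$ satisfies
\[
\|f(s)-f(s^S)\|\ge(10\kappa)^{-L}\|s-s^S\|
\]
except with probability $L6^{-n}$. By Fubini's theorem and Markov's inequality, the points $s$ violating this contribute at most half of $d_I(S)$, except with probability $2L6^{-n}$. A union bound over the $2^n$ sets gives $D(S)\ge\frac12(10\kappa)^{-2L}d_I(S)$ for all $S$, except with probability $2L3^{-n}$. \qed

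\subsection*{Proof of Theorem~\ref{thm:enc}}

We may assume $K\le M^4$, so that $k\lesssim1$. Set
\[
\theta=\frac1{13k(k+1)M^8},\qquad H=\frac2\theta\Big(n+\log\frac{6n}\delta\Big),\qquad \theta'=\min\Big(\frac\theta2,\frac{\delta}{6nH}\Big).
\]
Then $\theta'\gtrsim1$. Apply Theorem~\ref{thm:dec} to $x^0$ and to $x$, with a smaller number $\gamma$ in place of $\delta$. With probability at least $1-\delta/2$, both applications succeed, $h$ is accurate at both points, and both source vectors have norm $\lesssim1$. Fix such an outcome. It suffices to prove that each round, with probability at least $1-\delta/(2n)$, determines at least one new sign and makes no error.

Suppose that the signs found so far are correct. Put $\phi(t)=f(\sigma^0\circ t)-x^0$ and $\phi'(t)=\phi(\xi\circ\bar\xi\circ t)$. The vector $\xi\circ\bar\xi$ equals $\xi$ on $U$ and $1$ elsewhere. Write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu;\R^n)$. Then
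\[
\|G_0-\phi\|_\mu\le\gamma,\qquad\|G-\phi'\|_\mu\le\gamma .
\]
By A1, A2 and the projection in the definition of $F_x$, all four functions have fourth moments $\lesssim1$.

\emph{The correlations.} For $\alpha\subseteq U$, define $\Pi_\alpha\psi(t)=\E_\zeta[\zeta^\alpha\psi(\zeta\circ t)]$. Since $\mu$ is invariant under sign changes, the $\Pi_\alpha$ are mutually orthogonal projections whose sum is the identity. Put $m_\alpha=\|\Pi_\alpha\phi\|_\mu^2$. We have $\Pi_\alpha\phi'=\xi^\alpha\Pi_\alpha\phi$ and $c_\alpha=\langle\Pi_\alpha G_0,\Pi_\alpha G\rangle_\mu$. The Cauchy--Schwarz inequality, applied also to the sum over $\alpha$, gives
\[
\sum_{\alpha\subseteq U}|c_\alpha-\xi^\alpha m_\alpha|\le\|G_0-\phi\|_\mu\|G\|_\mu+\|\phi\|_\mu\|G-\phi'\|_\mu\lesssim\gamma .
\]
Choose $\gamma$ as a fixed power of $\delta/M$ for which this is at most $\theta'/2$.

There are at most $n^k$ sets with $1\le|\alpha|\le k$. With $N$ Monte Carlo draws, the expected sum of $|\hat c_\alpha-c_\alpha|$ over these sets is $\lesssim n^k/\sqrt N$. So for $N=n^{2k}(M/\delta)^{O(1)}$, except with probability $\delta/(6n)$,
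\begin{equation}\label{eq:l1}
\sum_{1\le|\alpha|\le k}|\hat c_\alpha-\xi^\alpha m_\alpha|\le\theta' .
\end{equation}
The total cost is $n^{3k}(M/\delta)^{O(1)}$. This is the claimed bound, because $k\le2K+1$ and $n\le M$.

\emph{The selected equations.} If the equation for $\alpha$ is false, then $|\hat c_\alpha|\le|\hat c_\alpha-\xi^\alpha m_\alpha|$. By \eqref{eq:l1}, the probability of selecting any false equation is at most $H\theta'\le\delta/(6n)$. For $S\subseteq U$, let
\[
w(S)=\sum_{|\alpha|\le k,\ |\alpha\cap S|\text{ odd}}m_\alpha .
\]
If $w(S)\ge\theta$, the probability that no $\alpha$ in this sum is selected is at most $e^{-H(\theta-\theta')}\le e^{-n}\delta/(6n)$. We take a union bound over $S$. Thus, with probability at least $1-\delta/(2n)$, all selected equations are true, and $w(S)<\theta$ for every $S$ in
\[
\mathcal C=\{S\subseteq U:\ |\alpha\cap S|\text{ is even for every selected }\alpha\}.
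\]

\emph{Progress.} The family $\mathcal C$ is a group under symmetric difference. The equations determine $\xi_i$ exactly when $i$ belongs to no member of $\mathcal C$. Suppose that no sign is determined. Then each $i\in U$ belongs to exactly half of the members. Writing $I(S)=\sum_{i\in S}D(\{i\})$, we obtain by averaging an $S\in\mathcal C$ with $I(S)\ge I(U)/2$.

The projections commute with multiplication by $A$, so
\[
D(S)=4\sum_{|\alpha\cap S|\text{ odd}}\|A\Pi_\alpha\phi\|_\mu^2,\qquad I(U)=4\sum_{\alpha\subseteq U}|\alpha|\,\|A\Pi_\alpha\phi\|_\mu^2 .
\]
Splitting the first sum at degree $k$ gives $D(S)\le4M^2w(S)+I(U)/(k+1)$. By A4 and $K\le k/2$,
\[
\frac{I(U)}2\le KD(S)\le\frac k2\Big(4M^2\theta+\frac{I(U)}{k+1}\Big).
\]
Hence $I(U)\le4k(k+1)M^2\theta=4/(13M^6)$. On the other hand, a density bounded by $M$ has variance at least $1/(12M^2)$. So for any $i\in U$,
\[
I(U)\ge D(\{i\})\ge4M^{-4}\,\E s_i^2\ge1/(3M^6),
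\]
which is a contradiction.

After at most $n$ rounds, $\xi$ is known. Finally, $\xi\circ|g(x)|=\sigma^0\circ g(x)$, and $h$ is accurate at $x$. \qed

\subsection*{Proof of Corollary~\ref{cor:end}}

Let $\varepsilon\le\delta$ be the fixed power of $\delta/M$ required by the two theorems. We construct a map $h$ satisfying A3, up to a permutation, with probability at least $1-\delta$. The method is the standard moment approach to linear ICA; see for instance \cite{GVX14}.

Let $\pi(x)$ be the true posterior of the segments, $\hat\pi(x)$ the output of the classifier, and $\varepsilon_0$ its excess loss. By Pinsker's inequality, $\E_P\|\hat\pi-\pi\|_1^2\le2T\varepsilon_0$. By Markov's inequality and B2, outside a set of $P$-measure $(T+nM)/R$ we have $p_\tau/p_1\le R$ for all $\tau$, and $p_1/p_\tau\le R$ for $\tau\le n+1$. There, $\pi_\tau\ge1/(TR^2)$ for $\tau\le n+1$.

Put $\ell(x)=(\log(\pi_1/\pi_\tau))_{\tau=2}^{n+1}$, and define $\hat\ell$ in the same way from $\hat\pi$, with value $0$ where the formula is undefined. Let $\varepsilon_1$ be any fixed power of $\delta/M$. Choosing first $R$ and then the constant in B3, we obtain
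\[
P\{\|\hat\ell-\ell\|>\varepsilon_1\}\le\varepsilon_1 .
\]

By \eqref{eq:ratio}, $\ell=\mathbf Ly+\text{const}$, where the $y_i=|s_i|^\beta$ are independent gamma variables of shape $1/\beta$ and scale $1$. The standardized variables $z_i=\sqrt\beta\,(y_i-1/\beta)$ have third moment $2\sqrt\beta$. The covariance $\Sigma=\mathbf L\mathbf L^\top/\beta$ of $\ell$ has eigenvalues in $[1/(2M^2),M^2]$, and $v=\Sigma^{-1/2}(\ell-\E\ell)$ equals $Oz$ for an orthogonal matrix $O$. For a fixed vector $a$,
\[
\E[(a^\top v)\,vv^\top]=2\sqrt\beta\;O\operatorname{diag}(O^\top a)\,O^\top .
\]
Draw $a$ from the standard Gaussian distribution. With probability at least $1-\delta/3$, $\|a\|\lesssim1$ and all gaps between these eigenvalues are $\gtrsim1$. The eigenvectors are the columns of $O$, up to order and sign. Each sign is fixed by requiring the corresponding projection of $v$ to have positive third moment.

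Now use the values of $\hat\ell$ at $N$ observations. Except with probability $N\varepsilon_1$, they are all within $\varepsilon_1$ of the values of $\ell$. By Chebyshev's inequality, except with further probability $\delta/3$, the empirical mean and the empirical central moments of orders two and three have errors $\lesssim N^{-1/2}+\varepsilon_1$. The eigenvalues of $\Sigma$ and the gaps above are $\gtrsim1$. So the inverse square root and the eigenvectors also have errors $\lesssim N^{-1/2}+\varepsilon_1$, by the usual perturbation bounds for symmetric matrices.

This gives an affine function $\hat z$ of $\hat\ell$ which, on a new observation, has error $\lesssim N^{-1/2}+\varepsilon_1$ except with probability $\varepsilon/2+\varepsilon_1$. Set
\[
h_i=\max\big(0,\ \hat z_i/\sqrt\beta+1/\beta\big)^{1/\beta}.
\]
This function of $\hat z_i$ is H\"older continuous with exponent $1/\beta$. Choosing $N$, and then $1/\varepsilon_1$, as sufficiently high fixed powers of $M/\delta$ gives A3 and $N\varepsilon_1\le\delta/3$. \qed

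\subsection*{Proof of Theorem~\ref{thm:low}}

Let $d$ be a large integer, $m=2^d$ and $k=md$. Split the sources as
\[
s=(z,b)=(z_1,\dots,z_m,\ b_0,\dots,b_k),\qquad z_j\in\R^{2m},\quad b_l\in\R^{m^2},
\]
so that $n=(k+3)m^2$. Let $a_j$ consist of the first $d$ coordinates of $z_j$, and let $a=(a_1,\dots,a_m)\in\R^k$. A vector $\eta\in\{\pm1\}^m$ acts on $z$ and on $a$ by multiplying the $j$th block by $\eta_j$. Define
\[
\mathcal A=\{a:\ \|a\|_\infty\le m,\ \|a_j\|\ge1/m\text{ for all }j\},\qquad
\mathcal G=\{s:\ \|s\|_\infty\le m,\ a\in\mathcal A\}.
\]
For standard Gaussian sources, $\mu(\mathcal G^c)\le2ne^{-m^2/2}+m\cdot m^{-d}\le2m^{1-d}=:\varepsilon$. All cutoff functions below are smooth, with first and second derivatives bounded by $m^{O(1)}$.

\paragraph{An odd rotation}
Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. The $m\times m$ matrices $E_i=Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(d-i)}$ are symmetric, square to $I$, and anticommute. Thus, for nonzero $v\in\R^d$, the matrix $E(v)=\sum_iv_iE_i/\|v\|$ is symmetric and orthogonal. Let the angle $\theta=\theta(\|v\|)$ be $0$ for $\|v\|\le1/(4m)$ and a right angle for $\|v\|\ge1/(2m)$. Then
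\[
R(v)=\begin{pmatrix}\cos\theta\;I&\sin\theta\;E(v)\\-\sin\theta\;E(v)&\cos\theta\;I\end{pmatrix},\qquad R(0)=I,
\]
is orthogonal and smooth in $v$, and $R(-v)=-R(v)$ whenever $\|v\|\ge1/(2m)$.

\paragraph{Boxes}
Put $\rho=m^{-3}$. For $l=0,\dots,k$, cut the real line at the points $\pm\rho\,(i+\frac{l+1}{k+1})$, $i=0,1,2,\dots$. The \emph{boxes of grid $l$} are the products of $k$ of the resulting open intervals. Let $\chi_l:\R^k\to[0,1]$ be even in each coordinate, vanish near the boundaries of these boxes, and equal $1$ when all coordinates are at distance at least $\rho/(2k+2)$ from the cuts of grid $l$. Each coordinate violates this last condition for at most one grid. So for every $a$ there is an $l$ with $\chi_l(a)=1$.

Let $\mathcal Q$ be the set of boxes, from all grids, which meet $\mathcal A$. It is invariant under coordinate sign changes, and $|\mathcal Q|=2^{O(md^2)}$. Write $l(Q)$ for the grid of $Q$ and $c(Q)$ for its centre. Each box has diameter at most $2\rho\sqrt k\le1/(4m)$, so $\|a_j\|\ge3/(4m)$ throughout each $Q\in\mathcal Q$. For $\eta\ne\eta'$, the boxes $\eta Q$ and $\eta'Q$ are therefore at distance at least $5/(4m)$. This gives
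\begin{equation}\label{eq:free}
\text{for }Q,Q'\in\mathcal Q,\text{ at most one }\eta\text{ satisfies }\eta Q\cap Q'\ne\emptyset .
\end{equation}

\paragraph{Names}
Fix a set $\mathcal N$ of $2^{\Omega(m^2)}$ unit vectors in $\R^{m^2}$ with pairwise inner products at most $1/2$. Normalized random sign vectors provide one, by Hoeffding's inequality. We call its elements \emph{names}. The family in the theorem is indexed by the injections $\pi:\mathcal Q\to\mathcal N$.

Put $\Lambda=n^2$. Define $\Phi_l(a)=\Lambda\chi_l(a)\pi(Q)$ if $a$ lies in a box $Q\in\mathcal Q$ of grid $l$, and $\Phi_l(a)=0$ otherwise. Let $\Phi=(\Phi_0,\dots,\Phi_k)$.

To read the names, let $\omega:[0,\infty)\to[0,1]$ equal $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Let $\vartheta\ge1/2$ satisfy $\vartheta(u)=u$ for $u\ge1$. For $y=(y_0,\dots,y_k)$, set
\begin{equation}\label{eq:read}
\omega_Q(y)=\omega\big(\|y_{l(Q)}/\Lambda-\pi(Q)\|\big),\qquad
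\hat a(y)=\frac{\sum_Q\omega_Q(y)\,c(Q)}{\vartheta\big(\sum_Q\omega_Q(y)\big)} .
\end{equation}
Call a name $\nu$ \emph{active} at $y$ if $\|y_l/\Lambda-\nu\|\le1/4$ for some $l$. Distinct names are at distance at least $1$. So at most $k+1$ names are active, and locally each sum in \eqref{eq:read} has at most one nonzero term per grid.

\paragraph{The mixing function}
Let $\psi$ equal $1$ on $[0,2m^3]$ and $0$ on $[4m^3,\infty)$. Define $f_\pi(z,b)=(w,y)$ by
\begin{equation}\label{eq:mix}
y=b+\Phi(a),\qquad w_j=R\big(\psi(\|z_j\|^2)\,\hat a_j(y)\big)\,z_j .
\end{equation}
Since $\|w_j\|=\|z_j\|$, its inverse $g_\pi$ is given by
\begin{equation}\label{eq:unmix}
z_j=R\big(\psi(\|w_j\|^2)\,\hat a_j(y)\big)^{\top}w_j,\qquad b=y-\Phi(a).
\end{equation}
The maps $\Phi$, $\hat a$ and $R$, with their first two derivatives, are bounded by $m^{O(1)}$, and $w_j=z_j$ for $\|z_j\|^2\ge4m^3$. Hence A1 and A2 hold with $M=m^{O(1)}$, uniformly in $\pi$. Define $h_\pi(x)=|g_\pi(x)|$ if $g_\pi(x)\in\mathcal G$, and $h_\pi(x)=0$ otherwise. Then A3 holds, with $\varepsilon=M^{-\Omega(\log M)}$.

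Suppose that $s\in\mathcal G$. Then $\psi(\|z_j\|^2)=1$ and $\|b_l\|\le m^2\le\Lambda/8$. For distinct names $\nu,\nu'$ and $u\in[0,1]$, we have $\|u\nu'-\nu\|^2\ge u^2-u+1\ge3/4$. It follows that
\begin{equation}\label{eq:own}
\omega_Q(y)\ne0\text{ only if }a\in Q,\qquad\text{and}\qquad\omega_Q(y)=1\text{ for some }Q,
\end{equation}
where the second claim uses a grid with $\chi_l(a)=1$. Thus $\hat a(y)$ is a convex combination of centres of boxes containing $a$, and $\|\hat a_j(y)\|\ge3/(4m)$ for all $j$.

Write $\pi^\eta(Q)=\pi(\eta Q)$. Replacing $\pi$ by $\pi^\eta$ changes $\Phi(a)$ to $\Phi(\eta a)$ and $\hat a(y)$ to $\eta\hat a(y)$. Since $R$ is odd in the relevant range, and $\mathcal G$ is invariant under $\eta$,
\begin{equation}\label{eq:equiv}
f_{\pi^\eta}(z,b)=f_\pi(\eta z,b)\ \text{ on }\mathcal G,\qquad\text{and hence}\qquad h_{\pi^\eta}=h_\pi .
\end{equation}

\paragraph{The value of $K$}
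Let $A$ multiply $w$ by $1/n$ and leave $y$ unchanged. Then $w$ contributes at most $4\E\|z\|^2/n^2\le4/n$ to any $D(S)$. Put $V=\E\|\Phi(a)\|^2$, so that $V\ge\Lambda^2\Pr(a\in\mathcal A)\ge\Lambda^2/2$. The contribution of $y$ to $D(\{i\})$ is at most $4V$ for a coordinate of $a$, equals $4$ for a coordinate of $b$, and is zero otherwise. Write $I(S)=\sum_{i\in S}D(\{i\})$. There are three cases.

Suppose first that $S$ contains a coordinate of $a$, and let $a^S$ be the corresponding part of $s^S$. If that coordinate exceeds $\rho$ in absolute value, then $a$ and $a^S$ share no box. Since the $\chi_l$ are even and distinct names are at distance at least $1$, we get $\|\Phi(a)-\Phi(a^S)\|\ge\|\Phi(a)\|$. The opposite event has probability at most $\rho$, and always $\|\Phi\|^2\le(k+1)\Lambda^2$. As $b$ is centred and independent of $a$,
\[
D(S)\ge V-\rho(k+1)\Lambda^2\ge V/2,\qquad I(S)\le4kV+4n+4\le5kV .
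\]
Next, if $S$ contains no coordinate of $a$ and $p\ge1$ coordinates of $b$, then $D(S)\ge4p$ and $I(S)\le4p+4$. Finally, if $S$ contains neither kind, the flip changes neither $y$ nor the rotations, and $D(S)=4|S|/n^2=I(S)$. So A4 holds with $K=10md$.

The budget in the theorem is then at most $N=2^{m/3}$.

\paragraph{A simulator}
Write the test source as $(\eta z,b)$, where $(z,b)\sim\mu$ and $\eta$ is uniform and independent. At a cost of $o(1)$ in probability, assume $(z,b)\in\mathcal G$. Also let the entries of $\pi$ be independent and uniform, since they are then distinct except with probability $|\mathcal Q|^2/|\mathcal N|=o(1)$. Put $\pi_0=\pi$ and $\pi_1=\pi^\eta$.

The simulator keeps two lists of pairs (box, name), numbered $0$ and $1$. To \emph{look up} a point of $\R^k$ in list $e$ means to add $(Q,\pi_e(Q))$ for each $Q\in\mathcal Q$ which contains the point and is not yet in that list. To \emph{use list $e$} in a formula means to take the names from that list, with the sums in \eqref{eq:read} restricted to it. The simulator acts as follows:
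\begin{enumerate}
\item It first produces the $N$ labelled examples. For each, it looks up the $a$-part in list $0$, and evaluates \eqref{eq:mix} using list $0$.
\item It looks up the $a$-part of $z$ in list $1$, and evaluates \eqref{eq:mix} at $(z,b)$ using list $1$. The result is the test point.
\item For a query $(w,y)$, it tries $e=0$ and then $e=1$. It computes $z'$ from \eqref{eq:unmix} using list $e$, looks up the $a$-part $a'$ in list $e$, and computes $b'$. If $(z',b')\in\mathcal G$, the trial succeeds and the answer is $(|z'|,|b'|)$. If both trials fail, the answer is $0$.
\end{enumerate}
Each list has at most $(k+1)(2N+1)$ entries.

We consider two bad events. A \emph{guess} occurs if a name in the range of $\pi$ is active while it is in neither list, either when a query is submitted or when the $y$-part of a labelled example has been computed. A \emph{meeting} occurs if $\eta Q\cap Q'\ne\emptyset$ for some $Q$ in list $1$ and $Q'$ in list $0$.

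If $\pi$ is injective and neither event occurs, the simulation is exact. For the labelled examples, this follows from the absence of guesses. For the test point, it follows from \eqref{eq:own} and \eqref{eq:equiv}. For a query, we check both directions.

Suppose that trial $e$ succeeds. Then $y=b'+\Phi(a')$ for the table $\pi_e$. By \eqref{eq:own}, every box contributing to the full sums \eqref{eq:read} for $\pi_e$ contains $a'$, so it is now in list $e$. Its name was listed before the query, since there was no guess. It was not in the other list, since there was no meeting. Thus the restricted sums were the full sums, and $(z',b')=g_{\pi_e}(w,y)$. The answer is correct by \eqref{eq:equiv}.

Conversely, suppose that $(w,y)\in f_\pi(\mathcal G)$. By \eqref{eq:own}, the contributing boxes for $\pi$ have a common point. Their names are already listed, since there was no guess, and all in one list $e$, since there was no meeting. Trial $e$, if reached, therefore computes $g_{\pi_e}(w,y)\in\mathcal G$ and succeeds.

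\paragraph{The bad events are rare}
The simulator depends on $\pi$ only through the entries it has read. Given $\eta$ and the history, the other entries are independent and uniform. Hence a guess has probability at most $2N(k+1)|\mathcal Q|/|\mathcal N|=o(1)$.

Now consider an ideal run, in which every new entry of either list receives a fresh uniform name. It can be coupled with the simulation so that they agree until the first meeting, because up to that time every new entry reads an unread entry of $\pi$. The ideal run is independent of $\eta$. By \eqref{eq:free}, a meeting therefore has probability at most
\[
(k+1)^2(2N+1)^2\,2^{-m}=o(1).
\]
So the real experiment and the ideal run agree with probability $1-o(1)$. In the ideal run, the sign of the first source is $\eta_1$ times the sign of the first coordinate of $z$. This is a fair coin, independent of everything that the algorithm sees. \qed

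\subsection*{Proof of Corollary~\ref{cor:q}}

We use Simon's algorithm \cite{S97} in the following form. Suppose that a function $\Psi$ on $\{0,1\}^{n+1}$ satisfies $\Psi(u)=\Psi(u')$ exactly when $u\oplus u'\in\{0,p\}$, where $p\ne0$. Then $O(n+\log(1/\delta))$ copies of the normalized state $\sum_u|u\rangle|\Psi(u)\rangle$ suffice to find $p$ in polynomial time, with probability at least $1-\delta/4$.

First, unfolding can be done with finite precision. The proof of Lemma~\ref{lem:path} is unchanged if each $\hat\gamma_j$ has an additional error $\Delta^4$, and each $x_j$ has a rounding error $r/(2n)$. On its good event, all matrices to be inverted have inverses of polynomial norm, and all iterates are at polynomial distance from $x$; otherwise we may abort. As $r$ and the rounded iterates are dyadic, the circuit $h$ depends only on polynomially many digits of the offsets. With the starting point and the offsets fixed, unfolding is thus a deterministic circuit of polynomial size with calls to $h$, and it can be run reversibly.

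Draw $t\sim\mu$. For $\zeta\in\{\pm1\}^n$, put
\[
\Psi_*(0,\zeta)=f(\sigma^0\circ\zeta\circ t),\qquad\Psi_*(1,\zeta)=f(\sigma\circ\zeta\circ t).
\]
Identifying signs with bits, this function is two-to-one with period $(1,\xi)$. Its distinct values are at distance at least $(2/M)\min_i|t_i|$. By A1, there is a dyadic number $\rho\gtrsim1$ such that this distance exceeds $\rho\sqrt n$ with probability at least $1-\delta/4$. Let $\Psi$ record the cell containing $\Psi_*$ in a randomly translated cubic grid of mesh $\rho$. On the event just described, $\Psi$ satisfies Simon's promise.

Define $\hat\Psi$ in the same way, but from the outputs of unfolding from $x^0$ and from $x$ to $\zeta\circ t$, with $\gamma$ in place of $\delta$ in Lemma~\ref{lem:path}. For each $\zeta$, the vector $\zeta\circ t$ has law $\mu$ and is independent of the two observations. Two points at distance at most $\gamma$ fall in different cells with probability at most $n\gamma/\rho$. So the expected fraction of arguments on which $\hat\Psi\ne\Psi$ is at most $\gamma+n\gamma/\rho$. With probability at least $1-\delta/4$, this fraction is $\lesssim\gamma$.

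The states built from $\hat\Psi$ and from $\Psi$ then have trace distance $\lesssim\sqrt\gamma$, and so do the required collections of copies. We take $\gamma$ to be a fixed power of $\delta/M$ for which this distance is at most $\delta/4$. Simon's algorithm, run on $\hat\Psi$, returns $(1,\xi)$ with probability at least $1-\delta$. \qed

\end{document}
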